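# Computational Complexity of Evaluating Heuristic Functions for A* Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization guarantees for learned heuristic functions assume that the performance of A* search (A*) can be observed on each training instance. With an inconsistent heuristic, however, A* may reopen vertices exponentially often, so it is unclear whether even one such observation can be made efficiently. We study the computational complexity of this evaluation problem. On a graph with $n$ vertices and arbitrary non-negative weights, we compute the path that A* returns with $\mathrm O(n^3)$ arithmetic operations. We compute the exact number of its iterations, and its state at any prescribed iteration, with $\mathrm O(n^4\lg n)$ operations. We also show that the history of any $k$ vertices is generated by a grammar of size $2^k\mathrm{poly}(n)$, where the factor $2^k$ is necessary. Consequently, the average size of the OPEN list is computable exactly in polynomial time. In contrast, its maximum size is NP-hard to approximate within $n^{1-\epsilon}$. Finally, we consider reopening a vertex only when its cost improves by at least a tolerance $\gamma$. Although both always reopening and never reopening can be evaluated in polynomial time, evaluating the path cost or the running time is PSPACE-hard for every fixed rational $\gamma>0$.

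## 1 Introduction

A* [12] searches for a path from a start vertex $s$ to a goal vertex $t$. It repeatedly expands the vertex that minimizes the cost of the best known path to it plus a heuristic value. If the heuristic is consistent, no vertex is expanded twice. Otherwise, a cheaper path to an expanded vertex may be found later, and the vertex is *reopened*. Reopening can make the number of iterations exponential in the number of vertices [14, 17].

Heuristics learned from data need not be consistent. Sakaue and Oki [18] therefore allowed arbitrary heuristic values $\boldsymbol\rho\in\mathbb R^n$. They bounded the number of training instances after which empirical performance is close to expected performance for all $\boldsymbol\rho$. Their bounds are polynomial in $n$ even with reopening and real edge weights, and they cover measures such as path cost, running time, and space.

In that framework, the learner is given the performance of every $\boldsymbol\rho$ on every training instance. Obtaining one of these numbers by simulation may take exponential time. A short time-out avoids this, but it assigns the same value to all long runs. Switching to a faster search algorithm changes the quantity being measured. Experience with other exponential-time algorithms is also discouraging: counting the iterations of the simplex method or of the successive shortest path algorithm is NP-hard [7]. This leads to the following question: *can we determine how A\* performs with a given heuristic function without running it?*

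### 1.1 Our contribution

We answer this question in the model of [18]. The answer depends on both the performance measure and the reopening rule.

1. Section 3 gives strongly polynomial algorithms for the returned path, the exact number of iterations, and the complete search state at any iteration (Theorem 1). It also constructs a grammar of size $2^{|K|}\mathrm{poly}(n)$ for the history of any vertex set $K$ (Theorem 2). This yields the mean and every fixed moment of the size of OPEN in polynomial time.
2. Section 4 shows that the maximum size of OPEN is NP-hard to approximate within $n^{1-\epsilon}$, and that the corresponding decision problem is NP-complete (Theorem 3). It also shows that the factor $2^{|K|}$ in the grammar size is necessary.
3. Section 5 studies A* that declines to reopen a vertex for an improvement smaller than $\gamma$. For every fixed rational $\gamma>0$, it is PSPACE-complete to decide whether the returned path is optimal, or whether the number of iterations is at most a given bound (Theorem 4).

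The positive results rest on one structural fact. The part of a run triggered by expanding a vertex is always a copy of one fixed run, with costs shifted and some events deleted. A single threshold for each vertex decides which of its events are deleted. Counting with these thresholds is easy for one vertex at a time, whereas their joint effect on many vertices can encode an NP-hard problem.

### 1.2 Related work

**Learning heuristic functions.** The analysis in [18] belongs to data-driven algorithm design [3, 11]. Futuhi and Sturtevant [10] extended it to pattern databases and neural networks. The guarantees in these works concern sample complexity. Sharma [20] studied the computational complexity of empirical risk minimization for other algorithm families. Our question arises before minimization, since it concerns a single evaluation of the objective.

**Search with inconsistent heuristics.** Exponential runs were constructed by Johnson [14], for Dijkstra's algorithm with negative edges, and by Martelli [17]. With integer weights, such runs require large weights [22]. Martelli [17] and Bagchi and Mahanti [2] obtained polynomial bounds by changing the selection rule, so their algorithms do not reproduce the run of A*.

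Dividing a run at successive maxima of the score is a classical idea. It underlies those algorithms and the analysis of the returned path by Dechter and Pearl [6], and it resembles the craters of greedy search [13]. Our episodes use this idea. The new ingredients are the exact description of repeated episodes and its use for counting and compression. Earlier methods for predicting search effort, such as [15], give estimates. To our knowledge, no polynomial-time exact method was known for A* with reopening.

**Predicting exponential-time algorithms.** Disser and Skutella [7] proved the hardness results mentioned above by attaching tests to counting gadgets, and our reductions follow this pattern. Fearnley and Savani [8] proved PSPACE-completeness for the simplex method with Dantzig's rule. On the positive side, Adler et al. [1] observed that membership in the path of the shadow vertex rule can be tested in polynomial time.

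## 2 Preliminaries

Let $[m]=\{1,\dots,m\}$, and let $\mathbb I(\cdot)$ be the indicator of a statement. Our algorithms use additions, subtractions, and comparisons of real numbers. In statements about complexity classes, the inputs are rational numbers written in binary.

### 2.1 Background on complexity and compressed words

We use the PSPACE-completeness of deciding a quantified Boolean formula [21] and the following result.

**Proposition 1** (Zuckerman [23]). *For every $\delta>0$, it is NP-hard to approximate the independence number of a $k$-vertex graph within a factor of $k^{1-\delta}$.*

A *straight-line program* (SLP) is an acyclic context-free grammar with one rule for each nonterminal. It generates a single word, and its size is the total length of its right-hand sides. See [16] for a survey.

**Proposition 2** (Charikar et al. [4]). *A word generated by an SLP of size $m$ has at most $m\ell$ distinct contiguous subwords of length $\ell$.*

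### 2.2 Problem formulation

**Path-finding instances.** The input consists of a simple directed graph $(V,E)$ with $n$ vertices, weights $w_e\ge0$, distinct vertices $s$ and $t$, and heuristic values $\boldsymbol\rho\in\mathbb R^V$. We assume that $t$ is reachable from $s$.

**Algorithm description.** Algorithm 1 is equivalent to A* with reopening as given in [18, Algorithm 2].

> **Algorithm 1** (A* with heuristic values $\boldsymbol\rho$)
>
> Set $g_s=0$, $g_v=\infty$ for $v\ne s$, and $\mathtt{OPEN}=\{s\}$. While $\mathtt{OPEN}\neq\emptyset$:
>
> 1. Select $v\in\mathtt{OPEN}$ minimizing $g_v+\rho_v$.
> 2. If $v=t$, return the path given by the parent pointers.
> 3. Remove $v$ from $\mathtt{OPEN}$.
> 4. For each child $c$ of $v$ with $g_v+w_{(v,c)}<g_c$, set $g_c=g_v+w_{(v,c)}$, make $v$ the parent of $c$, and put $c$ in $\mathtt{OPEN}$.

We keep the tie-breaking assumption of [18].

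**Assumption 1.** *Ties in Step 1 are broken by a fixed total order on $V$.*

Children are scanned in the same order. We call $g_v$ the *label* of $v$ and $g_v+\rho_v$ its *score*. In Step 4, $v$ *offers* the value $g_v+w_{(v,c)}$ to $c$. A vertex is *closed* if it has a finite label and is not open. A *state* consists of the labels, the parent pointers, and $\mathtt{OPEN}$.

Each finite label is the cost of a walk whose prefixes gave earlier labels. The walk is simple, because weights are non-negative and updates are strict. Successive selections of a vertex have strictly decreasing labels, so there are at most $n!$ iterations.

**Performance measures.** Let $T$ be the number of iterations, including the one that selects $t$. Let $\mathtt{OPEN}_\tau$ be the list at the start of iteration $\tau$. We consider the cost of the returned path, the running time $T$, and the mean and maximum of $|\mathtt{OPEN}_\tau|$ over $\tau\in[T]$.

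**Traces.** An iteration that selects $v$ writes the *event* $(\mathsf{sel},v,g_v)$. It then writes $(\mathsf{upd},c,y)$ for each child $c$ that accepts an offer $y$. The resulting word is the *trace*. For $K\subseteq V$, the *$K$-trace* is obtained by keeping only the events of vertices in $K$ and erasing their labels.

## 3 Upper bounds on the complexity of evaluation

In this section we omit Step 2 and let the search continue until $\mathtt{OPEN}$ is empty. The actual trace is the prefix that ends at the first selection of $t$. Since $s$ is selected first and never reopened, $\rho_s$ has no effect. We may therefore assume $\rho_s>\max_{v\neq s}\rho_v+\sum_e w_e$.

### 3.1 Episodes

A state is *valid* if $g_c\le g_v+w_{(v,c)}$ for every edge $(v,c)$ with $v$ closed. Iterations preserve validity.

Consider a valid state in which the next selected vertex is $a$, with score $F$. The *episode* from this state consists of that iteration, followed by further iterations for as long as some open vertex has score strictly below $F$. We call $a$ its *root*. Its *body* is its trace without the first selection event.

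The *clean episode* of $a$ starts from the state with $g_a=0$, all other labels infinite, and $\mathtt{OPEN}=\{a\}$. Let $\Gamma_a$ be its body and $d^a$ its final label vector. The word $\Gamma_a$ contains no event of $a$. By the choice of $\rho_s$, the whole search is the clean episode of $s$.

For a number $\lambda$ and a label vector $b$, define $\Gamma_a[\lambda,b]$ as follows. Add $\lambda$ to every label in $\Gamma_a$, and then delete each event $(\cdot,v,y)$ with $y\ge b_v$.

**Lemma 1.** *Consider an episode with root $a$ that starts from a valid state with labels $b$. Its body is $\Gamma_a[b_a,b]$, and its final labels are $\min\{b_v,\,b_a+d^a_v\}$. Every vertex whose label decreases ends with the same parent and the same membership in $\mathtt{OPEN}$ as in the clean episode. All other vertices are unchanged, except that $a$ becomes closed.*

*Proof.* Add $b_a$ to all labels of the clean episode, and denote its current labels by $g'$. The clean episode and the given one now have the same threshold $F=b_a+\rho_a$. Call $v$ *live* if $g'_v<b_v$. We advance the clean episode one iteration at a time and maintain two invariants:

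- A live vertex has the same label, parent, and membership in $\mathtt{OPEN}$ in both episodes.
- In the given episode, a vertex that is not live is as it was at the start, except that $a$ is closed after the first iteration.

In particular, the labels of the given episode are $\min\{b_v,g'_v\}$. Suppose that both episodes make the same offer $y$ to $c$. The given episode accepts it exactly when the clean one does and $y<b_c$. This preserves the invariants and retains exactly the claimed update events. This observation covers the first iteration.

Now suppose that the clean episode next selects $v$, so that $g'_v+\rho_v<F$. Every vertex that was open at the start had score at least $F$. Hence, in the given episode, all open vertices with score below $F$ are live.

If $v$ is live, these vertices include $v$, and they are all open in the clean episode with the same scores. By Assumption 1, the given episode also selects $v$. It makes the same offers, so the observation above applies.

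If $v$ is not live, then $b_v+\rho_v\le g'_v+\rho_v<F$, so $v$ was closed at the start. Validity gives
$$b_c\le b_v+w_{(v,c)}\le g'_v+w_{(v,c)}$$
for every child $c$. Thus every event of this clean iteration is deleted, and every vertex it changes is non-live both before and after. We let the given episode wait, and the invariants persist.

When the clean episode ends, no live open vertex has score below $F$, so the given episode ends too. ∎

**Lemma 2.** *(i) Every vertex $v$ selected in the body of an episode with root $a$ satisfies $\rho_v<\rho_a$. (ii) In a sequence of episodes, each starting where the previous one ends, the roots are distinct.*

*Proof.* For (i), Lemma 1 shows that the label of $v$ is at least that of $a$, while its score is smaller. For (ii), the stopping rule makes the scores of the roots non-decreasing, whereas a vertex that is selected again has a strictly smaller score. ∎

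After its first iteration, the clean episode of $a$ splits into consecutive episodes, which we call its *blocks*. By Lemma 2, their number $r_a$ is less than $n$. Let $c_{a,j}$ be the root of block $j$, let $\lambda_{a,j}$ be the label of that root, and let $b^{a,j}$ be the label vector at the start of the block. Put $b^{a,r_a+1}=d^a$. We drop the index $a$ when it is clear. Lemma 1 gives
$$\Gamma_a=U_a\prod_{j=1}^{r_a}\Big((\mathsf{sel},c_j,\lambda_j)\;\Gamma_{c_j}[\lambda_j,b^j]\Big),\tag{1}$$
$$b^{j+1}_v=\min\{b^j_v,\ \lambda_j+d^{c_j}_v\},\tag{2}$$
where $U_a$ lists the updates of the first iteration and the product denotes concatenation.

**Lemma 3.** *All $c_{a,j}$, $\lambda_{a,j}$, and $b^{a,j}$, and the final states of all clean episodes, can be computed with $\mathrm O(n^3)$ operations.*

*Proof.* Process the vertices $a$ in non-decreasing order of $\rho_a$. Perform the first iteration directly. While some open vertex has score below $\rho_a$, find the next root $c_j$. Its clean episode has already been processed, by Lemma 2(i). Lemma 1 then gives the state after block $j$ with $\mathrm O(n)$ operations. There are fewer than $n^2$ blocks in total. ∎

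### 3.2 Path cost and running time

Let $N_a(v,\theta)$ be the number of selection events of $v$ in $\Gamma_a$ with label less than $\theta$. Expanding (1) recursively would take exponential time. For a fixed $v$, however, the threshold $\theta$ cuts through at most one block.

**Lemma 4.** *After $\mathrm O(n^4\lg n)$ operations of preprocessing, any value $N_a(v,\theta)$ can be computed with $\mathrm O(n\lg n)$ operations.*

*Proof.* By (1), the number of selections of $v$ in block $j$ is
$$m_{a,j}(v)=\mathbb I(v=c_j)+N_{c_j}(v,\,b^j_v-\lambda_j).\tag{3}$$
Their labels lie in $[b^{j+1}_v,b^j_v]$, and $b^j_v$ is non-increasing in $j$.

Let $j\in[r_a]$ be the first index with $b^{j+1}_v<\theta$. If there is none, then $N_a(v,\theta)=0$. Otherwise, earlier blocks contribute nothing and later blocks contribute all their selections of $v$. If $v=c_j$, its only selection in block $j$ has label $b^{j+1}_v<\theta$. Therefore,
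$$N_a(v,\theta)=\mathbb I(v=c_j)+N_{c_j}\big(v,\,\min\{\theta,b^j_v\}-\lambda_j\big)+\sum_{i>j}m_{a,i}(v).\tag{4}$$

If the suffix sums are stored, (4) needs one binary search and one recursive call. The recursion has depth at most $n$, because $\rho_{c_j}<\rho_a$. To obtain the suffix sums, evaluate the $\mathrm O(n^3)$ quantities (3) in non-decreasing order of $\rho_a$. Each evaluation uses only sums that are already stored. ∎

**Theorem 1.** *The path returned by A\* can be computed with $\mathrm O(n^3)$ operations, and the number $T$ of iterations with $\mathrm O(n^4\lg n)$ operations. Given $\tau\in[T]$, the latter bound also suffices to compute the state at the start of iteration $\tau$ and the number of earlier selections of each vertex. For rational inputs, these algorithms run in polynomial time.*

*Proof.* We move from the initial state to the start of a target iteration, which is either iteration $\tau$ or the first selection of $t$. If the target is the next iteration, we stop. Otherwise, consider the episode from the current state. If it does not contain the target, we *jump* to its final state using Lemma 1. If it does, we *step* by performing one iteration.

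After a step at a vertex $a$, all further moves stay inside that episode. By Lemma 2(i), the vertices at which we step have strictly decreasing heuristic values, so there are at most $n$ steps. By Lemma 2(ii), there are at most $n$ consecutive jumps. Hence there are $\mathrm O(n^2)$ moves.

Suppose that the target is the first selection of $t$. If $t$ is selected in the body of an episode, its score stays below the threshold, so it is closed when the episode ends. Conversely, a closed vertex has been selected. Thus the episode contains the target exactly when $t$ is closed in its final state. Each move takes $\mathrm O(n)$ operations, and the state we reach contains the parent pointers of the returned path. This proves the first bound.

An episode with root $a$ and initial labels $b$ selects $v$ exactly
$$\mathbb I(v=a)+N_a(v,\,b_v-b_a)$$
times. By Lemma 4, all these counts, and hence the length of the episode, take $\mathrm O(n^2\lg n)$ operations. Accumulating them over the moves gives $T$. It also lets us test whether an episode contains iteration $\tau$, and gives the number of earlier selections of each vertex.

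All counts are at most $n!$. Every other finite number used is a signed sum of polynomially many input numbers and constants, so all bit lengths are polynomial. ∎

Theorem 1 also evaluates the running time $\min\{T,H\}$ under any time-out $H$, the number of edge scans, and the total number of stored vertices. For learning, it has the following consequence.

**Corollary 1.** *Fix a performance measure that is computable in polynomial time from the instance, the returned path, and the selection counts. Given training instances on a common vertex set and a bound, deciding whether some $\boldsymbol\rho\in\mathbb R^n$ has empirical average at most that bound is in NP.*

*Proof.* Scale the weights to integers, and let $D$ be the largest total weight of an instance. As in [18, Lemma 2], the runs depend on $\boldsymbol\rho$ only through the signs of $\rho_u-\rho_v-z$ for integers $|z|\le D$. These signs are preserved by the following changes:

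- replacing the fractional parts by multiples of $1/n$ in $[0,1)$ with the same order and ties;
- reducing each gap larger than $D+2$ between consecutive sorted entries, by an integer, to a value in $(D+1,D+2]$;
- translating all entries so that their minimum is zero.

Thus a witness of polynomial length exists, and Theorem 1 verifies it. ∎

**On negative edge weights.** Theorem 1 also applies to Dijkstra's algorithm with reinsertion [14] on a graph with lengths $\ell_e$ and no negative cycle. The Bellman–Ford algorithm finds $\boldsymbol\rho$ with $w_{(u,v)}=\ell_{(u,v)}+\rho_u-\rho_v\ge0$ [5]. The scores of A* on these weights differ from the Dijkstra labels by a constant, so the two runs coincide.

### 3.3 Joint histories of vertices

Some measures depend on how the events of different vertices interleave. For a few vertices, the entire interleaving has a short description.

**Theorem 2.** *For every $K\subseteq V$, an SLP of size $2^{|K|}\mathrm{poly}(n)$ for the $K$-trace of A\* can be computed with $2^{|K|}\mathrm{poly}(n)$ operations.*

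*Proof.* We may add $t$ to $K$ and erase its letters at the end. For $\theta\in(\mathbb R\cup\{\pm\infty\})^K$, let $X(a,\theta)$ be the word of events $(\cdot,v,y)$ in $\Gamma_a$ with $v\in K$ and $y<\theta_v$, with labels erased. By (1), it is a concatenation of $\mathrm O(n)$ explicit letters and the words $X(c_j,\theta')$ for $j\in[r_a]$, where
$$\theta'_v=\min\{\theta_v,b^j_v\}-\lambda_j.\tag{5}$$
We use these identities as grammar rules, starting from $X(s,\infty)$.

Call $v\in K$ *active* in $(a,\theta)$ if $\theta_v>d^a_v$. An inactive vertex contributes no letters. It also remains inactive under (5), since (2) gives $d^a_v\le\lambda_j+d^{c_j}_v$. We may therefore *reduce* each pair by setting its inactive coordinates to $-\infty$. We create one nonterminal for each reduced pair reachable from the start. It remains to count these pairs.

Consider a chain $(a_0,\theta^0),\dots,(a_\ell,\theta^\ell)$ generated by (5) without reduction. Here $(a_0,\theta^0)=(s,\infty)$, and transition $i$ uses block $j_i$ of $a_{i-1}$. Suppose that $\ell\ge1$ and that the set $A$ of vertices active in the last pair is nonempty. Each $v\in A$ is active throughout the chain. Let $i(v)$ be the largest $i\in[\ell]$ with
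$$b^{a_{i-1},j_i}_v\le\theta^{i-1}_v.$$
It exists because $i=1$ qualifies. For $i=i(v)$, we have $\theta^i_v=b^{a_{i-1},j_i}_v-\lambda_{a_{i-1},j_i}$, which does not depend on earlier transitions.

We claim that this transition and $v$ determine all later transitions. Let $h>i(v)$. Maximality of $i(v)$ and activity of $v$ give
$$b^{a_{h-1},j_h}_v>\theta^{h-1}_v
\qquad\text{and}\qquad
\theta^{h-1}_v-\lambda_{a_{h-1},j_h}=\theta^h_v>d^{a_h}_v.$$
By (2), the second inequality implies $b^{a_{h-1},j_h+1}_v<\theta^{h-1}_v$. Hence $j_h$ is the first index $j$ with $b^{a_{h-1},j+1}_v<\theta^{h-1}_v$. Thus $(a_{h-1},\theta^{h-1}_v)$ determines $j_h$, $a_h$, and $\theta^h_v$, which proves the claim.

Choose $v^*\in A$ minimizing $i(v)$, and put $i^*=i(v^*)$. By the claim, the tuple
$$(a_{i^*-1},\ j_{i^*},\ v^*,\ \ell-i^*)$$
determines transitions $i^*,\dots,\ell$. For every $v\in A$, transition $i(v)$ is among them. Therefore, applying (5) along these transitions with initial value $\infty$ produces the correct $\theta^\ell_v$. Indeed, raising the initial value can only raise later values, so the minimum at transition $i(v)$ is still attained by the $b$-term.

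The tuple and $A$ thus determine the last reduced pair. Including the cases $A=\emptyset$ and $\ell=0$, there are at most $2^{|K|}|K|n^3+n+1$ reduced pairs. A graph search generates them and their rules within the claimed bound.

Finally, prepend $(\mathsf{sel},s)$ if $s\in K$, and cut the word after the first $(\mathsf{sel},t)$. To make the cut, mark the nonterminals that generate this letter, descend to its first occurrence, and add one shortened rule at each level. ∎

**Corollary 2.** *For every fixed positive integer $q$, the sum $\sum_{\tau=1}^T|\mathtt{OPEN}_\tau|^q$ is computable in polynomial time. In particular, so is the mean size of $\mathtt{OPEN}$.*

*Proof.* The sum counts the tuples $(v_1,\dots,v_q,u,\tau)$ such that $v_1,\dots,v_q\in\mathtt{OPEN}_\tau$ and iteration $\tau$ selects $u$. Fix the vertices and apply Theorem 2 to $K=\{v_1,\dots,v_q,u\}$. An automaton with at most $2^q$ states reads the $K$-trace and records which of the $v_i$ are open. We need the number of letters $(\mathsf{sel},u)$ read when all of them are open. For each nonterminal and each initial automaton state, compute the final state and this count, bottom-up in the SLP. Summing over the $n^{q+1}$ choices of vertices completes the proof. ∎

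## 4 Lower bounds on the complexity of evaluation

We now show that the maximum size of $\mathtt{OPEN}$ is much harder to compute than its mean.

In our constructions, each vertex has a non-negative integer *rank*, and $\rho_v=M\cdot\mathrm{rank}(v)$ with $M=\sum_e w_e+2$. We sometimes add a number in $[0,1)$ to $\rho_v$. An open vertex of lower rank always has a smaller score.

The goal has the highest rank and one incoming edge. Adding $\rho_t$ to the weight of this edge and resetting $\rho_t$ to zero preserves all scores. It also makes the heuristic *admissible*, meaning that no $\rho_v$ exceeds the distance from $v$ to $t$. We describe the instances before this adjustment.

### 4.1 A binary counter

The following gadget is a variant of the classical exponential examples [14, 17]. Given $\Delta_1,\dots,\Delta_k>0$, define $W_j=\Delta_j+\sum_{l>j}W_l$. The *counter* has vertices $s=s_0,s_1,\dots,s_k$ and $u_1,\dots,u_k$. For each $j\in[k]$, it has an edge $(s_{j-1},s_j)$ of weight $W_j$ and edges $(s_{j-1},u_j)$ and $(u_j,s_j)$ of weight zero.

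No edge enters the counter from outside. We require
$$\mathrm{rank}(t)>\mathrm{rank}(u_1)>\dots>\mathrm{rank}(u_k),$$
with all other ranks lower still.

Order $\{0,1\}^k$ lexicographically. For $\alpha\ne\mathbf 0$, let $\alpha^-$ be its predecessor and $j(\alpha)$ the position of its last $1$. Define $B(\alpha)=\sum_l(1-\alpha_l)W_l$. Then
$$B(\alpha^-)-B(\alpha)=\Delta_{j(\alpha)}.\tag{6}$$

**Lemma 5.** *Before $t$ is selected, the run consists of one round for each $\alpha\in\{0,1\}^k$, in order. At the end of a round, only $t$ and vertices $u_j$ can be open. The counter vertices selected in round $\mathbf 0$ are $s_0,\dots,s_k$. Those selected in round $\alpha\neq\mathbf 0$ are $u_j,s_j,\dots,s_k$, where $j=j(\alpha)$. Here $s_i$ has label $\sum_{l\le i}(1-\alpha_l)W_l$, and $u_j$ has the same label as $s_j$. Every offer to a closed counter vertex improves its label by at least $\min_j\Delta_j$.*

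*Proof.* Outside vertices make no offers to the counter. We maintain that the open counter vertices after round $\alpha$ are the $u_l$ with $\alpha_l=0$, and that every $u_l$ has the label of $s_{l-1}$. This holds after round $\mathbf 0$.

After round $\alpha^-$, the open $u_l$ of lowest rank is $u_j$ with $j=j(\alpha)$. Selecting it lowers the label of $s_j$ by $W_j$. The vertices $s_j,\dots,s_k$ are then selected before any other $u_l$. For $i\ge j$, the label of $s_i$ falls by $W_j-\sum_{j<l\le i}W_l\ge\Delta_j$. For $j\le i<k$, the vertex $u_{i+1}$ is reopened with the same improvement. This restores the invariant. The goal is selected only when no vertex of lower rank is open. ∎

### 4.2 The maximum size of OPEN

Write $P=\max_\tau|\mathtt{OPEN}_\tau|$.

**Lemma 6.** *Let $C_1,\dots,C_m$ be conjunctions of literals on $k$ variables, and let $\mu$ be the largest number of them that can be satisfied simultaneously. In polynomial time, we can construct an acyclic instance with at most $(2k+1)m+2k+2$ vertices such that $\mu\le P\le\mu+k+4$.*

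*Proof.* Take the counter with all $\Delta_j=1$, and give the vertices $s_j$ rank 2. Add a zero-weight edge $(s_k,t)$. For each $C_i$, add a vertex $z_i$ of rank 0 and a zero-weight edge $(s_k,z_i)$.

For each literal that occurs, add a directed path of *relays* of rank 1, with one relay for each conjunction containing the literal. The relay for $C_i$ has an edge to $z_i$. All these edges have weight zero. The path of the literal $\alpha_j$ is entered from $s_{j-1}$ by an edge of weight $W_j$. The path of $\neg\alpha_j$ is entered from $u_j$ by an edge of weight zero.

Consider a maximal interval of rounds in which a given literal of the $j$th variable is false. It consists of all rounds with some fixed prefix of length $j$. By Lemma 5, the path of that literal is entered exactly in the first round of each such interval. The offered label is $B(\beta)$, where $\beta$ is the last round of the interval. These offers strictly decrease from one interval to the next, so the whole path is traversed each time. By the ranks, the traversal ends before $s_k$ is selected.

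In round $\alpha$, the vertex $s_k$ offers $B(\alpha)$ to $z_i$. If $\alpha$ violates $C_i$, then $z_i$ has already received an offer $B(\beta)\le B(\alpha)$ from an interval containing $\alpha$. If $\alpha$ satisfies $C_i$, every earlier offer to $z_i$ equals $B(\beta)$ for some $\beta<\alpha$, and hence exceeds $B(\alpha)$. Thus $s_k$ opens exactly those $z_i$ for which $\alpha$ satisfies $C_i$. This gives $P\ge\mu$.

Apart from the $z_i$, the open vertices are at most $t$, the $k$ vertices $u_j$, one $s_j$, and one relay. A vertex $z_i$ opened by a relay is selected immediately, and those opened by $s_k$ are selected before any other vertex. Hence $P\le k+3+\max\{\mu,1\}$. ∎

**Theorem 3.** *For every $\epsilon\in(0,1)$, it is NP-hard to approximate $P$ within a factor of $n^{1-\epsilon}$. Deciding whether $P$ is at least a given integer is NP-complete. Both statements hold for acyclic graphs with admissible heuristics.*

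*Proof.* Let $G$ be a graph on $[k]$ with independence number $\iota$. For each vertex $v$, let
$$C_v=\alpha_v\wedge\bigwedge_{u\text{ adjacent to }v}\neg\alpha_u.$$
The vertices whose conjunctions are satisfied form an independent set, and every independent set arises in this way.

Put $q=\lceil4/\epsilon\rceil$, and apply Lemma 6 to the $k^q$ conjunctions $C_{v_1}\wedge\dots\wedge C_{v_q}$. Then $\mu=\iota^q$, $n\le7k^{q+1}$, and $\iota^q\le P\le6k\iota^q$. An $n^{1-\epsilon}$-approximation of $P$ therefore approximates $\iota$ within
$$(6k\,n^{1-\epsilon})^{1/q}=\mathrm O(k^{1-\epsilon+2/q})=\mathrm O(k^{1-\epsilon/2}).$$
This is NP-hard by Proposition 1.

For the decision problem, use $k+5$ copies of each $C_v$ instead. Then $P\ge(k+5)L$ holds exactly when $\iota\ge L$. Membership in NP follows from Theorem 1, with an iteration number as the witness. ∎

The same construction shows that the size bound in Theorem 2 is tight up to polynomial factors.

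**Corollary 3.** *For every $k\ge1$, there are an instance with $4k+2$ vertices and a set $K$ of $k+1$ vertices such that every SLP for the $K$-trace has size at least $(2^k-1)/(k+2)^2$.*

*Proof.* Use Lemma 6 with $C_j=\alpha_j$ for $j\in[k]$, and let $K=\{s_k,z_1,\dots,z_k\}$. In each round $\alpha\neq\mathbf 0$, the selection of $s_k$ is followed by updates of exactly the $z_j$ with $\alpha_j=1$, and then by a selection. This gives $2^k-1$ distinct contiguous subwords of length at most $k+2$. Now apply Proposition 2. ∎

## 5 Evaluating A* with a reopening tolerance

Reopening is often restricted to save time [9, 19]. A simple compromise is to use a *tolerance* $\gamma>0$. A closed vertex accepts an offer only if it improves the label by at least $\gamma$, and it discards the offer otherwise. Open and undiscovered vertices accept every strict improvement, as before.

On any fixed instance, a sufficiently small $\gamma$ gives Algorithm 1, which Theorem 1 evaluates. A sufficiently large $\gamma$ gives A* without reopening, which stops within $n$ iterations. Between these extremes, discarded offers can leave the state invalid, so Lemma 1 no longer applies. We show that discarded offers can store information from one round to the next.

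**Theorem 4.** *Fix a rational $\gamma>0$. For A\* with tolerance $\gamma$, it is PSPACE-complete to decide whether the returned path is optimal. It is also PSPACE-complete to decide whether $T$ is at most a given integer. Both statements hold for acyclic graphs with admissible heuristics.*

We first express a quantified formula by a circuit with memory. A *signal* is a function from the rounds $\{0,1\}^k$ to $\{0,1\}$. The *pulse* $\pi_j$ is the signal that equals 1 exactly when $\alpha\ne\mathbf 0$ and $j(\alpha)=j$.

A *circuit* is a sequence of gates whose inputs are pulses or earlier gates. The *trigger* of a gate is the OR of its inputs. There are two types of gate:

- A *NOR gate* outputs the negation of its trigger.
- A *latch of depth* $d\in\{0,\dots,k\}$ outputs 1 in round $\alpha$ exactly when its trigger is 1 in some round $\beta\le\alpha$ that shares the first $d$ bits of $\alpha$.

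Equivalently, a latch outputs 1 exactly when it is triggered, or when $\alpha\neq\mathbf 0$, $j(\alpha)>d$, and its previous output was 1.

**Lemma 7.** *Given a formula $Q_1\alpha_1\cdots Q_k\alpha_k\,\varphi(\alpha)$, we can construct in polynomial time a circuit whose last gate is a NOR gate and outputs the truth value of the formula in round $\mathbf 1$.*

*Proof.* A latch of depth $j$ with input $\pi_j$ outputs $\alpha_j$. Since NOR gates implement all Boolean operations, we obtain the signals $\psi_k=\varphi(\alpha)$ and $\eta_d=\bigwedge_{l>d}\alpha_l$. Write $L_d$ for a latch of depth $d$. For $d=k,\dots,1$, define
$$\psi_{d-1}=\begin{cases}L_{d-1}(\psi_d\wedge\eta_d)&\text{if }Q_d=\exists,\\ \neg L_{d-1}(\neg\psi_d\wedge\eta_d)&\text{if }Q_d=\forall.\end{cases}$$

We claim that whenever $\eta_d(\alpha)=1$, the value $\psi_d(\alpha)$ is the truth value of $Q_{d+1}\alpha_{d+1}\cdots Q_k\alpha_k\,\varphi$ with the first $d$ variables fixed as in $\alpha$. This is clear for $d=k$. If $\eta_{d-1}(\alpha)=1$, exactly two rounds $\beta\le\alpha$ share the first $d-1$ bits of $\alpha$ and satisfy $\eta_d(\beta)=1$. They have $\beta_d=0$ and $\beta_d=1$, respectively, so the claim follows by downward induction. Finally, append two negations to $\psi_0$. ∎

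We next simulate a circuit with $m$ gates. Scaling all weights, all heuristic values, and the tolerance by a common positive factor preserves the run. We may therefore assume $\gamma=k+2$. Take the counter with
$$\Delta_j=\gamma+k+1-j.$$
Since $\Delta_j\ge\gamma+1$, all offers to counter vertices are still accepted, and Lemma 5 remains true.

Define $A_i=1$ if gate $i$ is a NOR gate, and $A_i=k+1-d$ if it is a latch of depth $d$. For each gate $i$, add vertices $p_i,q_i,r_i,y_i$ and the following edges.

| Edges | Weights |
|---|---|
| $(s_k,p_i),\ (s_k,q_i),\ (s_k,r_i)$ | $1,\ 0,\ 0$ |
| $(y_h,p_i)$ for each input gate $h$ | $0$ |
| $(u_j,p_i)$ for each input pulse $\pi_j$ | $\sum_{l>j}W_l$ |
| $(p_i,y_i),\ (q_i,y_i),\ (r_i,y_i)$ for a NOR gate | $1,\ 0,\ 0$ |
| $(p_i,y_i),\ (q_i,y_i),\ (r_i,y_i)$ for a latch | $0,\ A_i,\ 0$ |

Also add a zero-weight edge $(y_m,t)$. The vertices $s_j$ and $y_i$ have rank 0. The vertices $p_i,q_i,r_i$ have rank $i$, with
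$$\rho_{p_i}=iM,\qquad\rho_{q_i}=iM+\tfrac13,\qquad\rho_{r_i}=iM+\tfrac23.$$

**Lemma 8.** *In every round $\alpha$, each of $p_i,q_i,r_i,y_i$ is selected exactly once. With $B=B(\alpha)$, their labels are as follows:*

- *$q_i$ and $r_i$ have label $B$;*
- *$p_i$ has label $B$ if gate $i$ is triggered, and $B+1$ otherwise;*
- *$y_i$ has label $B$ if gate $i$ outputs 1, and $B+A_i$ otherwise.*

*Proof.* We use induction on the round and, within a round, on $i$. At the start of round $\mathbf 0$, the four vertices are undiscovered. At the start of a later round, (6) shows that they are closed with labels at least $B+\Delta_{j(\alpha)}\ge B+\gamma+1$. In either case, an offer of at most $B+1$ opens any of them that has not yet been opened in this round.

The counter vertices of the round are selected first. After $s_k$ is selected, $p_i,q_i,r_i$ are all open. By the ranks, all their offers in this round arrive before any of the three is selected. An input pulse offers $B$ to $p_i$ if it equals 1, and makes no offer otherwise. An input gate offers $B$ if it outputs 1, and at least $B+1$ otherwise. Together with the offers from $s_k$, this proves the claims about $p_i,q_i,r_i$. They are selected in the order $p_i,q_i,r_i$ if the gate is triggered, and in the order $q_i,r_i,p_i$ otherwise.

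When $y_i$ accepts an offer, it is immediately selected and closed. Its three offers differ by at most $\max\{A_i,2\}<\gamma$, so it accepts at most one in the round.

For a NOR gate, the first offer is $B+1$ if the gate is triggered and $B$ otherwise. This offer is accepted, as required. A triggered latch likewise accepts its first offer, which is $B$.

An untriggered latch first receives $B+A_i$ from $q_i$. It accepts this offer in round $\mathbf 0$. It also accepts it if its previous output was 0, since the improvement is then $\Delta_{j(\alpha)}$. If its previous output was 1, the improvement is
$$\Delta_{j(\alpha)}-A_i=\gamma+d-j(\alpha),$$
where $d$ is its depth. The offer is then accepted exactly when $j(\alpha)\le d$. If it is discarded, the next offer, $B$ from $r_i$, is accepted. This is precisely the rule for a latch. ∎

*Proof of Theorem 4.* Labels are costs of simple paths and $T\le n!$, so direct simulation uses polynomial space.

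For hardness, apply the construction to the circuit of Lemma 7. The graph is acyclic, and all numbers have polynomial length. Since $B(\mathbf 1)=0$, Lemma 8 shows that the final label of $t$ is 0 if the formula is true and 1 otherwise.

This label is the cost of the returned path. Indeed, all counter vertices end with label zero. Each gate vertex and $t$ receives its final label in the last round, from a parent whose label does not change afterwards. On the other hand, a path of cost zero always exists: it passes through all the $u_j$ and then through $s_k,r_m,y_m,t$. Hence the returned path is optimal exactly when the formula is true.

For the running time, add a childless vertex $o$ with a zero-weight edge $(s,o)$ and $\rho_o=\rho_t+\tfrac12$. It does not affect the rounds, and it is selected before $t$ exactly when the formula is false. The vertices $s_j$ are selected $2^{k+1}-1$ times in total, the $u_j$ are selected $2^k-1$ times, and the gate vertices are selected $4m2^k$ times. Counting the selection of $t$, we obtain
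$$T=(4m+3)2^k-1+\mathbb I(\text{the formula is false}).$$
This proves the second statement. ∎

## 6 Conclusion and discussion

We have studied the complexity of evaluating a given heuristic function for A*. With full reopening, the path cost, the exact running time, and the mean size of OPEN are computable in polynomial time, however long the run is. For these measures, the observations assumed by the sample complexity theory of [18] can be supplied efficiently. This fails for the maximum size of OPEN unless P = NP. With a positive reopening tolerance, it fails even for path cost and running time unless P = PSPACE.

Our results concern explicitly given graphs with real or binary-encoded weights. If the weights are polynomially bounded integers, or if the time-out is polynomial, ordinary simulation already takes polynomial time. Our algorithms also process the whole graph, so they do not directly apply to exponentially large implicit state spaces.

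Two questions remain open. The first is whether the number of iterations can be computed with $\mathrm O(n^3)$ operations, as the returned path can. The second is the complexity of evaluation when heuristic values are propagated during the search, as in pathmax [9]. Lemma 1 does not cover that case, since it relies on the heuristic values staying fixed.
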